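# Tensor Bandits of Any Order: Polynomial Regret for Nonnegative Losses of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandits whose mean response is a low-rank multilinear function of $D$ feature vectors of dimension $d$. Such models are attractive in online advertising because their number of parameters is linear in $D$. Their worst-case regret, however, is exponential in $D$ even at rank one. We show that this dependence disappears when the learner *minimizes* a sum of $R$ products of nonnegative linear factors, with $R$ fixed, and can choose the option in each mode separately. The probability that a campaign fails to activate a customer from one of $R$ latent segments has this form. From one response in $[0,1]$ per round, we obtain regret $\tilde O((2Dd)^{4R}T^{2/3})$ over $T$ rounds with adversarial contexts. No incoherence, separation or signal-strength assumption is needed. For fixed menus of $m$ options, fixed $R$ and any fixed $\alpha>0$, a polynomial-time algorithm has regret $O_\alpha((Dm)^{O(R)}T^{2/3+\alpha})$. We also prove that the exponent of $Dd$ must grow linearly in $R$, and that for $R\ge3$ any bound polynomial in $D$ and $d$ has horizon exponent at least $2/3-2/(9R-6)$.

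## 1 Introduction

An online campaign is assembled from many choices, such as seed users, channels and offers, and its success also depends on the product. Idé et al. (2022) proposed to describe each ingredient by a feature vector and to model the response by a tensor of order $D$ and CP rank $R$. Their algorithm, TensorUCB, is meant to handle any number of feature vectors. Taking its approximate predictive distribution as given, they derive a regret bound that is polynomial in $D$, and they ask for a more refined analysis.

The question behind their proposal is whether *any* learner can have regret polynomial in the order. For general tensors the answer is no. With $d$ options per mode, an activation probability that equals one at a single hidden combination and zero elsewhere has rank one, and finding that combination takes order $d^D$ trials.

We show that the answer changes with the sign of the problem. Under independent activation attempts, the quantity that factorizes is the probability of *failure*. For a population of $R$ segments, the advertiser therefore minimizes a nonnegative tensor of rank $R$. When each ingredient is chosen from its own menu, we prove the following.

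- The regret is $\tilde O((2Dd)^{4R}T^{2/3})$, even if products and menus are chosen adversarially (Theorem 1).
- For fixed finite menus and fixed $R$, nearly the same horizon exponent is attained in polynomial time (Theorem 2).
- The exponent of $Dd$ is optimal up to a constant factor (Theorem 3). Among bounds polynomial in $D$ and $d$, the horizon exponent $2/3$ is the smallest that holds for all fixed ranks, and $1/2$ already fails at $R=3$ (Theorem 4).

The loss itself cannot be learned uniformly with this many samples, since it may hide a narrow peak. Our main technical result says that it cannot hide a narrow dip. To our knowledge, these are the first guarantees against the exact optimum that are polynomial in the order at every fixed nonnegative rank, without conditions on the conditioning or visibility of the components.

## 2 Related work

Earlier work falls into three areas. We also list the tools that we borrow.

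**Tensor bandits.** Hao, Zhou, Wen and Sun (2020) and Shi et al. (2023) combine low-rank tensor estimation with bandit algorithms. Recent developments include factorial experiments (Wen et al., 2026) and unknown link functions (Liu et al., 2026). Estimating the tensor requires assumptions on the signal or the design, or else exponentially many samples. Huang et al. (2021) prove a lower bound of order $\sqrt{d^DT}$ for signed low-rank tensors on unit balls.

**Selection with aggregate feedback.** Influence functions are submodular (Kempe et al., 2003). Bandit algorithms for submodular rewards have polynomial regret against a $1-1/e$ fraction of the optimum (Streeter et al., 2009; Nie et al., 2022). We assume few segments and compete with the optimum itself.

**Mixtures of products.** That low-order information controls a sum of few products is known as rank concentration in identity testing (Agrawal et al., 2013) and as moment matching in distribution learning (Chen and Moitra, 2019). The closest decision problems are the latent bandits and MDPs of Kwon et al. (2022, 2023, 2024), which have polynomial sample complexity for a fixed number of latent types. Their learner sees the outcome of every step of an episode. Ours sees one number, which is what makes minimization and maximization differ. The idea of eliminating one component per selected coordinate comes from this literature. Our elimination preserves signs, so that only one of the two tensors being compared has to be visible.

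**Tools.** Algorithm 1 and its potential argument adapt feel-good Thompson sampling (Zhang, 2022). Resampling each coordinate with probability $1/D$ is the usual mutation step of evolutionary algorithms. Our dynamic program uses state trimming (Ibarra and Kim, 1975), in a form similar to that used for matrix product states (Aharonov et al., 2010). Lower bounds based on costly informative arms appear in Hao, Lattimore and Wang (2020).

## 3 Problem setting

### 3.1 Data model

Let $D\ge2$ and let $\mathcal X_1,\dots,\mathcal X_D\subset\mathbb R^d$ be known compact sets. An *arm* is a tuple $x=(x_1,\dots,x_D)$ with $x_l\in\mathcal X_l$. The learner knows $R$ and $T$. We make three assumptions.

**(A1) Nonnegative rank.** The unknown loss is
$$L(x)=\sum_{r=1}^R\prod_{l=1}^D a_{l,r}(x_l),\qquad a_{l,r}(u)=u^\top w^{l,r},\tag{1}$$
where $a_{l,r}\ge0$ on $\mathcal X_l$ and $L\le1$ on all arms.

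**(A2) Product menus.** In round $t$ the learner is shown $\mathcal A_t=\prod_l\mathcal A_{t,l}$, where $\mathcal A_{t,l}\subseteq\mathcal X_l$ is finite and nonempty. The menus may depend on the past. A mode with a one-element menu is a context.

**(A3) Aggregate feedback.** The learner plays $x^t\in\mathcal A_t$ and observes only $y_t\in[0,1]$, whose conditional mean is $L(x^t)$.

We write $L_r$ for the $r$-th summand of (1). Since $\prod_l\max a_{l,r}=\max L_r\le1$, the factors can be rescaled to take values in $[0,1]$.

In advertising, let $x_1=z$ be the topic vector of the current product. A customer belongs to segment $r$ with probability $\pi_r(z)$, linear in $z$. Each remaining mode selects a seed from its own pool, or a channel or an offer. That choice activates the customer independently with probability $p_{l,r}(x_l)$. If these probabilities are linear in features that include a constant, then the failure probability
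$$\sum_r\pi_r(z)\prod_{l\ge2}\bigl(1-p_{l,r}(x_l)\bigr)$$
satisfies (A1). The learner observes neither the segment nor the cause of an activation.

### 3.2 Regret minimization problem

The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Bigl(L(x^t)-\min_{\mathcal A_t}L\Bigr).$$
For a fixed menu $\mathcal A$, the *gap* of an arm $x$ is $L(x)-\min_{\mathcal A}L$.

Neither structural assumption can be dropped. The hidden combination of Section 1 has a loss of signed rank two. Without product menus, nonnegative rank two also requires exponentially many rounds (Appendix D.2).

## 4 One-sided extrapolation

In this section we fix a menu $\mathcal A=\prod_l\mathcal A_l$ and put $H=Dd$. A *term* is a product $\prod_l a_l(x_l)$ of linear functions with $a_l\ge0$ on $\mathcal A_l$. Terms are defined on all of $(\mathbb R^d)^D$. For a set $S$ of modes, $(u_S,v_{S^c})$ is the tuple equal to $u$ on $S$ and to $v$ elsewhere.

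### 4.1 Mutation

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\nu_l$ on $\mathcal A_l$ such that
$$h(u)^2\le d\,\mathbb E_{\nu_l}h^2\quad\text{for all linear }h\text{ and all }u\in\mathcal A_l.\tag{2}$$
To *mutate* an arm $b$, replace each $b_l$ independently, with probability $1/D$, by a draw from $\nu_l$. Let $M_b$ be the law of the result, and let $\tilde b_l$ be the mean of its $l$-th entry.

If $a$ is linear and nonnegative on $\mathcal A_l$, then (2) gives $(\max a)^2\le d(\max a)\mathbb E_{\nu_l}a$. Hence
$$a(\tilde b_l)\ge(1-1/D)\,a(b_l),\qquad a(\tilde b_l)\ge H^{-1}\max_{\mathcal A_l}a.\tag{3}$$
We will use the first inequality together with $(1-1/D)^D\ge1/4$.

For any multilinear $g$ and any arms $u,b$,
$$g(u_S,\tilde b_{S^c})^2\le H^{|S|}\,\mathbb E_{\xi\sim M_b}\,g(\xi)^2.\tag{4}$$
To see this, treat the modes one at a time. In $S$, use (2) and the fact that the law of $\xi_l$ dominates $\nu_l/D$. Outside $S$, use Jensen's inequality.

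### 4.2 Peeling

The next lemma bounds a difference of two tensors at $x$ by its values near other arms, which may differ from $x$ in every mode.

**Lemma 1.** Let $g=g^+-g^-$, where $g^+$ and $g^-$ are sums of terms, with at most $n$ terms in total. Let $x\in\mathcal A$ and $K>0$. Designate some terms of $g^+$ as *covered*, and let $g^0$ be the sum of its other terms. Suppose that for each covered term $\prod_l a_{l,r}$ and each $S$ with $|S|<n$, an arm $b=b(S,r)$ satisfies
$$\prod_{l\notin S}a_{l,r}(x_l)\le K\prod_{l\notin S}a_{l,r}(\tilde b_l).\tag{5}$$
Let $G_S$ be the maximum of $|g(u_S,\tilde b(S,r)_{S^c})|$ over covered $r$ and $u\in\mathcal A$, or zero if no term is covered. Then
$$g(x)\le\sum_{|S|<n}|S|!\,\Bigl(g^0(x)+\min\bigl\{g^+(x),\,K(2H)^{|S|}G_S\bigr\}\Bigr).\tag{6}$$

No condition is placed on $g^-$. Its terms may be exponentially larger at $x$ than near any of the arms $b$.

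### 4.3 Decoupling

We apply Lemma 1 with $g^+$ equal to the true loss and $g^-$ equal to a random model. Since the true terms are fixed, an independent copy of $x$ can serve as $b$. Define
$$\Gamma=2R^2(4D^5d^3)^{2R}\ln(DT).$$

**Lemma 2.** Let $L$ satisfy (A1). Let $(f,x)$ be a random pair with finite support, where $f$ is a sum of at most $R$ terms and $x\in\mathcal A$. Let $\xi$ be a mutation of an independent copy of $x$. Then
$$\mathbb E\,[L(x)-f(x)]\le\sqrt{\Gamma\,\mathbb E\,(L(\xi)-f(\xi))^2}+1/T.$$

Thus a random model that underestimates the loss at an arm of its own choosing also errs at arms drawn independently of it. Both lemmas are proved in Appendix A.

## 5 Algorithms

### 5.1 Posterior sampling with mutation

Normalized tuples of factors lie in the unit ball of a space of dimension at most $DRd$, under the largest of their supremum norms. Take a maximal $1/(DRT)$-separated set of tuples satisfying (A1), and let $\mathcal F$ be the corresponding set of losses. Every admissible $L$ is uniformly within $1/T$ of a member of $\mathcal F$. The volume bound gives
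$$1+\ln|\mathcal F|\le\Lambda:=2DRd\ln(3DRT).$$

> **Algorithm 1.** Input: exploration rate $\gamma\in(0,1]$.
>
> Set $\lambda=\sqrt{\gamma\Lambda/(10\Gamma T)}$ and let $p_1$ be uniform on $\mathcal F$. For $t=1,\dots,T$:
> 1. Receive $\mathcal A_t$, draw $f\sim p_t$, and let $b^t$ minimize $f$ on $\mathcal A_t$.
> 2. With probability $\gamma$ play a mutation of $b^t$. Otherwise play $b^t$.
> 3. Observe $y_t$ and set
> $$p_{t+1}(f)\propto p_t(f)\exp\Bigl(-\tfrac1{16}(f(x^t)-y_t)^2-\lambda\min_{\mathcal A_t}f\Bigr).$$

This algorithm is not computationally efficient.

### 5.2 Optimistic fitting in polynomial time

Now let the menus be fixed, with at most $m$ options each and $m\ge2$. Pad them with duplicates to $m$ options and use one-hot features. Then $H=Dm$ and $\nu_l$ is uniform.

For a set $B$ of arms, a *probe* is a triple $(b,S,u_S)$ with $b\in B$ and $|S|<2R$. Its value is $L(u_S,\tilde b_{S^c})$. This is the mean response when we play $u$ on $S$ and mutate $b$ elsewhere. Let $Q$ be the set of probes, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^Q$. Running times count real arithmetic operations, with the singular value decomposition as a polynomial-time primitive.

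**Lemma 3.** Given a nonempty $B$, $Y\in[0,1]^Q$ and $\delta\in(0,1)$, a procedure FIT runs in time $(R|Q|/\delta)^{O(R^3|B|)}$. It returns a sum $f$ of $R$ terms and an arm $x$. If $\|Y-L\|\le\delta$, then
$$\|f-L\|\le10H\delta,\qquad f(x)\le\min L+4H\delta.$$

> **Algorithm 2.** Input: accuracy $\varepsilon\in(0,1)$, integer $k\ge1$, failure probability $\beta\le1/2$.
>
> Set $\tau=\varepsilon/(16RD^{2R})$ and $\delta=\varepsilon\tau^{1/k}(2H)^{-8R}$. Let $B$ contain one arbitrary arm.
> 1. Repeat $kR+1$ times: estimate every probe to accuracy $\delta/\sqrt{|Q|}$, call FIT, and add the returned arm to $B$.
> 2. Estimate the loss of every arm of $B$ to accuracy $\varepsilon/8$, and return the best.
>
> All estimates are sample means, with sizes set by Hoeffding's inequality for total failure probability $\beta$.

## 6 Regret analysis

We now state the main result.

**Theorem 1.** Assume (A1)–(A3). With $\gamma=\min\{1,(\Gamma\Lambda/T)^{1/3}\}$, Algorithm 1 satisfies
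$$\mathrm{Reg}_T\le9\,(2Dd)^{4R}\,\bigl(T\ln(3DRT)\bigr)^{2/3}.$$
With a fixed menu and $\gamma=1$, an arm drawn uniformly from $b^1,\dots,b^T$ has expected gap at most $8(2Dd)^{6R}\ln(3DRT)/\sqrt T$.

**Theorem 2.** Assume (A1)–(A3), with fixed menus of at most $m$ options, $m\ge2$. With probability at least $1-\beta$, Algorithm 2 returns an arm of gap at most $\varepsilon$. It uses
$$k^{O(1)}(Dm)^{O(R)}\,\varepsilon^{-2-2/k}\ln(1/\beta)$$
rounds and time $(kDm/\varepsilon)^{O(kR^5)}\ln(1/\beta)$. For $T\ge2$, running it with $\varepsilon=T^{-1/3}$ and $\beta=1/T$ and then playing its output gives
$$\mathrm{Reg}_T\le k^{O(1)}(Dm)^{O(R)}\,T^{2/3+1/k}.$$

The two lower bounds hold for every learner. Their instances satisfy (A1)–(A3) with a fixed menu and Bernoulli responses.

**Theorem 3.** Let $R,d\ge2$, $D\ge8R$ and $0<\varepsilon\le1/(24D)$. Suppose that
$$T\le\frac{(Dd/R^2)^{R-1}}{50000\,\varepsilon^2}.$$
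Then there is an instance on which the arm recommended after $T$ rounds has expected gap at least $\varepsilon/2$. There is also an instance with $\mathrm{Reg}_T\ge\varepsilon T/2$.

Take $\varepsilon=1/(24D)$ and the largest allowed $T$. It follows that a regret bound $C_R(Dd)^\alpha T^{2/3}$ requires $\alpha\ge(R-2)/3$. In the range of Theorem 3 with $D\ge8R^3$, Theorems 1 and 3 together show that reaching expected gap $\varepsilon/4$ takes $(Dd)^{\Theta(R)}\varepsilon^{-2}$ rounds, up to logarithmic factors.

**Theorem 4.** Let $R\ge3$. For every sufficiently large $T$, there is an instance with $D\le\ln T$ and $d=O_R(\ln^6T)$ on which
$$\mathrm{Reg}_T\ge c_R\,T^{(2R-2)/(3R-2)}/\ln T,$$
where $c_R>0$ depends only on $R$.

The exponent equals $4/7$ at $R=3$ and tends to $2/3$. Since $D$ and $d$ are polylogarithmic in $T$, no polynomial factor in them can make up for a smaller exponent.

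Theorem 1 is proved in Appendix B, Lemma 3 and Theorem 2 in Appendix C, and Theorems 3 and 4 in Appendix D.

## 7 Concluding remarks

For nonnegative losses on product menus, the degree of the polynomial cost of learning is set by the rank rather than the order. An advertiser facing a few customer segments can therefore compete with the best of exponentially many campaigns, without attributing purchases to their causes.

Several questions remain. Our bounds on the exponent of $Dd$ differ by a constant factor. At a fixed rank $R\ge3$, the horizon exponents differ by $2/(9R-6)$. Algorithm 2 does not handle changing menus, and its running time has too high a degree for practical use. Finally, we do not analyze the mean-field updates of TensorUCB, and it would be useful to know whether they can replace exact sampling in Algorithm 1.

## References

- Agrawal, M., Saha, C., and Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*.
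- Aharonov, D., Arad, I., and Irani, S. (2010). Efficient algorithm for approximating one-dimensional ground states. *Physical Review A*, 82.
- Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.
- Hao, B., Lattimore, T., and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.
- Hao, B., Zhou, J., Wen, Z., and Sun, W. W. (2020). Low-rank tensor bandits. arXiv:2007.15788.
- Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R., and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.
- Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22.
- Idé, T., Murugesan, K., Bouneffouf, D., and Abe, N. (2022). Targeted advertising on social networks using online variational tensor regression. arXiv:2208.10627.
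- Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.
- Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2022). Tractable optimality in episodic latent MABs. *NeurIPS*.
- Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2023). Reward-mixing MDPs with few latent contexts are learnable. *ICML*.
- Kwon, J., Mannor, S., Caramanis, C., and Efroni, Y. (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. *NeurIPS*.
- Liu, Z., Kang, Y., and Lee, T. C. M. (2026). Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025.
- Nie, G., Agarwal, M., Umrawal, A. K., Aggarwal, V., and Quinn, C. J. (2022). An explore-then-commit algorithm for submodular maximization under full-bandit feedback. *UAI*.
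- Shi, C., Shen, C., and Sidiropoulos, N. D. (2023). On high-dimensional and low-rank tensor bandits. *ISIT*.
- Streeter, M., Golovin, D., and Krause, A. (2009). Online learning of assignments. *NeurIPS*.
- Wen, X., Chen, X., Sun, W. W., and Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4.

# Appendix

## A Derivation of the extrapolation inequalities

### A.1 Proof of Lemma 1

All vectors below lie in the spans of their menus. We may therefore delete every term with a factor that vanishes on its whole menu. By (3), each remaining factor is positive at every $\tilde b_l$.

We build a tree whose nodes are pairs $(S,y)$ with $y\in(\mathbb R^d)^D$. The root is $(\emptyset,x)$. A term $r$ of $g^+$ or $g^-$ is *alive* at $(S,y)$ if $a_{l,r}(y_l)\ne0$ for all $l\in S$. Every node will have three properties:

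1. For each alive $r$ and every $l$, we have $0\le a_{l,r}(y_l)\le a_{l,r}(x_l)$.
2. At most $n-|S|$ terms are alive.
3. For $l\notin S$, we have $y_l=\mu u$ with $0\le\mu\le H$ and $u\in\operatorname{conv}\mathcal A_l$. For $l\in S$, the vector $y_l$ is a difference of two such vectors.

These hold at the root.

*Leaves.* If no covered term is alive, the node is a leaf. Property 1 gives $g(y)\le g^0(x)$. If $|S|=n$, then no term is alive and $g(y)=0$.

*Splitting.* Otherwise $|S|<n$. Choose an alive covered term $r_0$ and let $b=b(S,r_0)$. For $l\notin S$ put
$$\mu_l=\min_{r\text{ alive}}\frac{a_{l,r}(y_l)}{a_{l,r}(\tilde b_l)},\qquad v_l=\mu_l\tilde b_l.$$
The minimum runs over the alive terms of both signs. Property 1 gives $\mu_l\le a_{l,r_0}(x_l)/a_{l,r_0}(\tilde b_l)$. Hence, by (3) and (5),
$$0\le\mu_l\le H,\qquad\prod_{l\notin S}\mu_l\le K.\tag{A.1}$$
For each alive $r$, both $a_{l,r}(v_l)$ and $a_{l,r}(y_l-v_l)$ lie in $[0,a_{l,r}(y_l)]$. The second is zero for a term attaining the minimum.

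For $l\notin S$, form $y^{(l)}$ from $y$ by putting $y_l-v_l$ in mode $l$ and $v_j$ in every mode $j<l$ outside $S$. Multilinearity gives the telescoping identity
$$g(y)=g(y_S,v_{S^c})+\sum_{l\notin S}g(y^{(l)}).\tag{A.2}$$
The children of the node are the pairs $(S\cup\{l\},y^{(l)})$. The modes in $S$ are unchanged, so dead terms stay dead, and at least one more term dies in mode $l$. Thus the children have properties 1–3.

*Summing.* By property 1, the first summand of (A.2) is at most $g^+(x)$. Expanding the modes in $S$ by property 3 and using (A.1), it is also at most $K(2H)^{|S|}G_S$.

Apply (A.2) throughout the tree. Each node with $|S|<n$ contributes at most the bracket in (6). A node is determined by the order in which the elements of $S$ were added, so at most $|S|!$ nodes share the set $S$. This proves (6). ∎

### A.2 Proof of Lemma 2

Let $x'$ be the independent copy of $x$. For the terms of $L$, define
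$$F_{S,r}(b)=\prod_{l\notin S}a_{l,r}(b_l),\qquad q_{S,r}=\mathbb P\bigl(F_{S,r}(x')\ge F_{S,r}(x)\mid x\bigr),\qquad q_S=\min_r q_{S,r}.$$
Each $q_{S,r}$ is almost surely positive. It is an upper-tail $p$-value, so $\mathbb P(q_{S,r}\le s)\le s$ and $\mathbb P(q_S\le s)\le Rs$. For $s\in(0,1)$, integrating the tail gives
$$\mathbb E\bigl[q_S^{-1}\mathbf 1\{q_S>s\}\bigr]\le1+R\ln(1/s).\tag{A.3}$$

Put $e(f,b)=\mathbb E_{M_b}(L-f)^2$ and $e(f)=\mathbb E_{x'}e(f,x')$. Then $\mathcal E:=\mathbb E\,e(f)$ equals $\mathbb E(L(\xi)-f(\xi))^2$.

Fix $(f,x)$. The arms $b$ with $F_{S,r}(b)\ge F_{S,r}(x)$ have probability $q_{S,r}$, so one of them has $e(f,b)\le e(f)/q_{S,r}$. Take it as $b(S,r)$. By (3), it satisfies (5) with $K=4$.

Apply Lemma 1 to $g=L-f$, with $n=2R$ and all terms of $L$ covered. Using (4) and $L\le1$,
$$L(x)-f(x)\le\sum_{|S|<2R}|S|!\,\min\Bigl\{1,\;4(2H^{3/2})^{|S|}\sqrt{e(f)/q_S}\Bigr\}.$$
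Use the first entry of the minimum when $q_S\le s$. Otherwise use the second, with Cauchy–Schwarz and (A.3). Since $\sum_{|S|=j}|S|!\le D^j$, summing the geometric series gives
$$\mathbb E[L(x)-f(x)]\le RD^{2R}s+8(2DH^{3/2})^{2R-1}\sqrt{\mathcal E\,\bigl(1+R\ln(1/s)\bigr)}.$$
Take $s=1/(RD^{2R}T)$, so that $1+R\ln(1/s)\le4R^2\ln(DT)$. Since $(2DH^{3/2})^2=4D^5d^3\ge128$, the right side is at most $1/T+\sqrt{\Gamma\mathcal E}$. ∎

## B Derivation of the regret bound

We prove the bounds $9(\Gamma\Lambda)^{1/3}T^{2/3}$ on the regret and $8\sqrt{\Gamma\Lambda/T}$ on the gap. They imply Theorem 1 because $\Gamma\Lambda\le(2Dd)^{12R}\ln^2(3DRT)$. Both are trivial if $T<\Gamma\Lambda$. We therefore assume $T\ge\Gamma\Lambda$, which gives $\lambda\le1/2$.

Put $\Delta_t(f)=\min_{\mathcal A_t}f-\min_{\mathcal A_t}L$, and define
$$X_t(f)=\tfrac1{16}\bigl[(f(x^t)-y_t)^2-(L(x^t)-y_t)^2\bigr]+\lambda\Delta_t(f),\qquad Z_t=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}e^{-\sum_{j\le t}X_j(f)}.$$
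Write $g=f(x^t)-L(x^t)$. The square bracket has conditional mean $g^2$ and absolute value at most $\min\{1,2|g|\}$. Hence $|X_t|\le1$ and $X_t^2\le g^2/32+2\lambda^2$.

Condition on the past and on $\mathcal A_t$. Let $\bar\Delta_t=\mathbb E_{f\sim p_t}\Delta_t(f)$. Let $\mathcal E_t=\mathbb E(f(\xi)-L(\xi))^2$, where $\xi$ is a mutation of $b^t$ and $f\sim p_t$ is independent of $\xi$.

We have $Z_t/Z_{t-1}=\mathbb E_{f\sim p_t}e^{-X_t(f)}$, and the law of $x^t$ dominates $\gamma$ times the law of $\xi$. Using $\ln u\le u-1$ and $e^{-X}\le1-X+X^2$, the conditional expectation satisfies
$$\mathbb E_t\ln(Z_t/Z_{t-1})\le-\frac{\gamma}{32}\mathcal E_t-\lambda\bar\Delta_t+2\lambda^2.$$
Keeping in $Z_T$ only a member of $\mathcal F$ within $1/T$ of $L$ gives $\mathbb E\ln Z_T\ge-\ln|\mathcal F|-1\ge-\Lambda$. Therefore
$$\sum_t\mathbb E\Bigl[\bar\Delta_t+\frac{\gamma}{32\lambda}\mathcal E_t\Bigr]\le\frac\Lambda\lambda+2\lambda T.\tag{B.1}$$

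Now apply Lemma 2 to the sampled model and its minimizer $b^t$:
$$\mathbb E_t\Bigl[L(b^t)-\min_{\mathcal A_t}L\Bigr]\le\bar\Delta_t+\sqrt{\Gamma\mathcal E_t}+\frac1T\le\bar\Delta_t+\frac{\gamma}{32\lambda}\mathcal E_t+\frac{8\lambda\Gamma}{\gamma}+\frac1T.$$
Summing and using (B.1),
$$\sum_t\mathbb E\Bigl[L(b^t)-\min_{\mathcal A_t}L\Bigr]\le1+\frac\Lambda\lambda+\frac{10\lambda\Gamma T}{\gamma}\le8\sqrt{\Gamma\Lambda T/\gamma}.$$
For $\gamma=1$, division by $T$ gives the bound on the gap. For the regret, mutations add at most $\gamma T$, and $\gamma=(\Gamma\Lambda/T)^{1/3}$ gives the stated total. ∎

## C Derivation of the polynomial-time guarantee

### C.1 Proof of Lemma 3

We search over arms $x$ and tensors $f=\sum_r\prod_lc_{l,r}$ with factors in $[0,1]$. The variables are assigned mode by mode. In mode $l$ we first assign $x_l$, and then the vectors $(c_{l,r}(i))_{r\le R}$ for $i=1,\dots,m$. This makes $D(m+1)\le2H$ steps. Factor values are taken from the grid of spacing
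$$\zeta=1/\lceil12R^2|Q|^2/\delta^2\rceil.$$

*Splitting the probes.* Consider the state after a step in mode $l$. Write a probe as a word with letter $u_j$ for $j\in S$ and a star elsewhere. Group the probes by:

- their base $b$;
- the number of non-star letters before mode $l$;
- whether letter $l$ is an option whose factors are assigned, an option whose factors are unassigned, or a star.

There are at most $6R|B|$ groups. Each is a Cartesian product of left parts and right parts, where an assigned letter $l$ goes to the left and an unassigned one to the right.

On each group the values of $f$ form a matrix $\mathsf A\mathsf C^\top$. Here $\mathsf A$ depends only on assigned variables and $\mathsf C$ only on unassigned ones. Both have at most $2R$ columns and entries in $[0,1]$. In the star case this follows by splitting $c_{l,r}(\tilde b_l)$ into its assigned and unassigned summands.

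In particular, $L$ has rank at most $2R$ on each group. On each group let $\hat Y=\mathsf U\mathsf V^\top$ be a best approximation of $Y$ of rank at most $2R$, where $\mathsf U$ has orthonormal columns. Then $\|\hat Y-Y\|\le\|L-Y\|\le\delta$, and
$$\|\mathsf A\mathsf C^\top-\mathsf U\mathsf V^\top\|_F^2=\operatorname{tr}(\mathsf A^\top\mathsf A\,\mathsf C^\top\mathsf C)-2\operatorname{tr}(\mathsf U^\top\mathsf A\,\mathsf C^\top\mathsf V)+\|\mathsf V\|_F^2.\tag{C.1}$$
All entries of $\mathsf A^\top\mathsf A$, $\mathsf C^\top\mathsf C$, $\mathsf U^\top\mathsf A$ and $\mathsf C^\top\mathsf V$ have absolute value at most $|Q|$.

*Trimming.* The *signature* of a partial assignment consists of $\mathsf A^\top\mathsf A$ and $\mathsf U^\top\mathsf A$ for every group, together with the $R$ products of the factors already assigned along $x$. It has $O(R^3|B|)$ entries.

FIT maintains a list of partial assignments. At each step it extends them in all possible ways. It then keeps one for each value of $x_l$ and each cube of side $\zeta$ in signature space. Since $|Q|\ge H$, this takes the stated time.

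Suppose that two partial assignments share a cube and the value of $x_l$, and give them the same completion. Their values of $f(x)$ differ by at most $R\zeta\le\delta$. There are at most $|Q|$ nonempty groups, so by (C.1) their values of $\|f-\hat Y\|^2$ differ by at most $12R^2|Q|^2\zeta\le\delta^2$. Their values of $\|f-Y\|$ therefore differ by at most $3\delta$.

*Correctness.* The *true completion* of a partial assignment fills in the normalized factors of $L$ and the options of a fixed optimal arm. We claim that after $s$ steps some listed assignment has a true completion with
$$\|f-Y\|\le(1+4s)\delta,\qquad f(x)\le\min L+2s\delta.$$
This holds for $s=0$. Rounding the next true value to the grid changes each of the two quantities by at most $R\zeta\sqrt{|Q|}\le\delta$. Trimming adds at most $3\delta$ and $\delta$, respectively. The claim follows by induction.

Finally, FIT returns the pair with the smallest $f(x)$ among those with $\|f-Y\|\le9H\delta$, or an arbitrary pair if there is none. The claim gives both conclusions. ∎

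### C.2 Proof of Theorem 2

Assume that all estimates have the stated accuracy. Let $(f,x)$ be the output of an iteration, and let $B$ be the set before $x$ is added. Call the iteration *new for $r$* if
$$L_r(\tilde x)>\tau\quad\text{and}\quad L_r(\tilde x)>\tau^{-1/k}\max_{b\in B}L_r(\tilde b).$$
The $j$-th iteration that is new for $r$ has $L_r(\tilde x)>\tau^{1-(j-1)/k}$. Since $L_r\le1$, at most $k$ iterations are new for $r$. So one of the $kR+1$ iterations is new for no $r$. We consider that iteration.

Apply Lemma 1 to $g=L-f$, covering the terms of $L$ with $L_r(\tilde x)>\tau$. By (3), the other terms give $g^0(x)\le4R\tau$.

For a covered $r$, some $b\in B$ has $L_r(\tilde x)\le\tau^{-1/k}L_r(\tilde b)$. By (3), $a_{l,r}(\tilde b_l)\le Ha_{l,r}(\tilde x_l)$ for every $l$. Dividing out the modes in $S$ gives
$$\prod_{l\notin S}a_{l,r}(x_l)\le4\prod_{l\notin S}a_{l,r}(\tilde x_l)\le4\tau^{-1/k}H^{|S|}\prod_{l\notin S}a_{l,r}(\tilde b_l).$$
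So (5) holds with $K=4\tau^{-1/k}H^{2R}$. Lemma 3 gives $G_S\le10H\delta$. Therefore
$$L(x)-f(x)\le D^{2R}\bigl(4R\tau+40\,\tau^{-1/k}H^{2R+1}(2H)^{2R}\delta\bigr)\le\varepsilon/2,$$
where we used $2D\le H$ and the definitions of $\tau$ and $\delta$. Also $f(x)\le\min L+\varepsilon/4$. Thus $B$ contains an arm of gap at most $3\varepsilon/4$, and the final selection loses at most $\varepsilon/4$.

In every call, $|B|\le kR+1$ and $|Q|\le|B|(H+1)^{2R}$. Each probe needs $O(|Q|\delta^{-2}\ln(kR|Q|/\beta))$ plays. This gives the number of rounds, and Lemma 3 gives the time. The regret is at most the number of exploration rounds plus $(\varepsilon+\beta)T$. The stated bound follows from $\ln T\le3kT^{1/(3k)}$. ∎

## D Derivation of the lower bounds

Both proofs use a reference loss $L_0$ and a finite family $(L_\omega)$, all with values in $[1/8,7/8]$. A bar denotes the average over $\omega$. Put $V(x)=\overline{(L_\omega(x)-L_0(x))^2}$.

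In this range the Bernoulli divergence is at most $10$ times the squared difference of the means. Let $\sigma\le T$ be a stopping time. Let the events $E_\omega$ be determined by the history up to $\sigma$ and the learner's randomness. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\overline{\mathbb P_\omega(E_\omega)}\le\overline{\mathbb P_0(E_\omega)}+\sqrt{5\,\mathbb E_0\textstyle\sum_{t\le\sigma}V(x^t)}.\tag{D.1}$$

### D.1 Proof of Theorem 3

Use the options $0,\dots,d-1$ with one-hot features. Let $|x|$ be the number of modes with a nonzero option. Put $k=R-1$, and choose $k$ disjoint blocks of $\lfloor D/k\rfloor$ modes.

The index $\omega$ selects one mode and one nonzero option in each block. There are $M=\lfloor D/k\rfloor(d-1)$ choices per block, and $M\ge\max\{8,Dd/(4k)\}$. Let $I_j(x)$ indicate that $x$ contains the choice of block $j$, and put $I_\omega=\prod_jI_j$. Define
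$$L_\omega(x)=\tfrac18e^{8\varepsilon|x|/k}+24\varepsilon\,e^{-|x|/k}\bigl(1-I_\omega(x)\bigr),$$
and define $L_0$ by replacing $I_\omega$ with zero. The values lie in $[1/8,7/8]$. Since $1-I_\omega=\sum_j(1-I_j)\prod_{i<j}I_i$, the loss is a sum of $R$ terms.

The arm with $I_\omega=1$ and $|x|=k$ has loss $e^{8\varepsilon}/8\le1/8+2\varepsilon$. Arms with $|x|\ge2k$ exceed this loss by at least $\varepsilon$. Arms with $|x|<2k$ and $I_\omega=0$ have loss at least $1/8+3\varepsilon$. A gap below $\varepsilon$ therefore requires $|x|<2k$ and $I_\omega=1$.

For an arm with $|x|=uk$, the arithmetic–geometric mean inequality gives $\overline{I_\omega(x)}\le(u/M)^k$. Hence each arm has gap below $\varepsilon$ for at most a fraction $(2/M)^k\le1/4$ of the instances. Moreover,
$$V(x)\le576\,\varepsilon^2M^{-k}u^ke^{-2u}\le576\,\varepsilon^2\Bigl(\frac{k}{2eM}\Bigr)^k\le576\,\varepsilon^2\Bigl(\frac{R^2}{Dd}\Bigr)^{R-1}.$$

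Let $E_\omega$ be the event that the recommended arm has gap below $\varepsilon$ under $L_\omega$. With $\sigma=T$, (D.1) gives $\overline{\mathbb P_\omega(E_\omega)}\le1/4+1/4$. This proves the first claim. For the second, recommend the arm played in a uniformly random round. ∎

### D.2 Proof of Theorem 4

One part of the loss will penalize every arm whose modes disagree. On the remaining arms, a single term hides a dip. Put
$$s=R-1,\qquad M=\lceil T^{1/(3R-2)}\rceil,\qquad N=M^{R-2},\qquad D=\lfloor\log_{32}M\rfloor.$$
For large $T$ we have $2\le D\le\ln T$ and $32^D\le N\le D^{4D}$. Each mode has the options $1,\dots,N$. An arm is *diagonal* if it uses the same option in all modes.

*The penalty.* Give the options distinct probability vectors $p_i\in\mathbb R^s$. Their first $s-1$ coordinates have the form $1/s+j/(2s^2M)$ with $j\in\{0,\dots,M-1\}$. All coordinates then lie in $[1/(2s),3/(2s)]$. Define
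$$P(x)=\sum_{r=1}^sp_{x_1,r}\prod_{l=1}^D\Bigl(\frac{p_{x_1,r}}{p_{x_l,r}}\Bigr)^{1/D}.$$
This is a sum of $s$ products of positive single-mode functions. It is at most $3$, and it equals $1$ on the diagonal. Jensen's inequality gives
$$P(x)\ge\exp\Bigl(\frac1D\sum_l\mathrm{KL}(p_{x_1}\|p_{x_l})\Bigr).$$
Distinct vectors are at total variation distance at least $1/(2s^2M)$. By Pinsker's inequality, every off-diagonal arm satisfies
$$P(x)\ge1+8\kappa,\qquad\kappa=\frac1{16Ds^4M^2}.$$

*The hidden term.* Choose unit vectors $v_1,\dots,v_N$ in dimension $d_0=\lceil4D^2\ln N\rceil$ with $|v_i^\top v_j|\le1/D$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Factor
$$1-t^{2D}=\prod_{l=1}^D\psi_l(t),\qquad\psi_D(t)=1-t^2,\qquad\psi_l(t)=1-2t\cos(\pi l/D)+t^2\quad(l<D).$$
On $[-1,1]$ we have $0\le\psi_l(t)\le(1+|t|)^2$. For $\omega\in\{1,\dots,N\}$ define
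$$h_\omega(x)=\prod_l\psi_l(v_{x_l}^\top v_\omega),\qquad L_\omega=P/8+\varepsilon h_\omega,\qquad L_0=P/8+\varepsilon,\qquad\varepsilon=\frac\kappa{100N}.$$
As features of option $i$ in mode $l$, take $1$, $v_i$, $v_i\otimes v_i$ and the $s$ factors of $P$ in that mode. Then $L_\omega$ satisfies (A1) with rank $R$ and $d=O_R(\ln^6T)$. Since $h_\omega\le4^D$, all values lie in $[1/8,1/2]$.

*Gaps and information.* The arm $(\omega,\dots,\omega)$ has the minimal loss $1/8$. Other diagonal arms have gap at least $\varepsilon/2$, and off-diagonal arms have gap at least $\kappa$.

On the diagonal, $h_\omega(i,\dots,i)=1-(v_i^\top v_\omega)^{2D}$. Hence
$$V\le\varepsilon^2(1/N+D^{-4D})\le2\varepsilon^2/N.$$
Off the diagonal, $h_\omega\le e^2$ unless $\omega$ is one of the at most $D$ options used. Hence
$$V\le\varepsilon^2(e^4+D16^D/N)\le56\,\varepsilon^2.$$

*Conclusion.* Let $n_0=\lceil\varepsilon T/\kappa\rceil$. Let $\sigma$ be the time of the $n_0$-th off-diagonal play, or $T$ if there is none. Let $E_\omega$ be the event that fewer than $n_0$ plays are off-diagonal and $(\omega,\dots,\omega)$ is played more than $T/2$ times. These events are disjoint.

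Since $T\le M^{3R-2}\le N^3/\kappa^2$,
$$5\sum_{t\le\sigma}V(x^t)\le5\varepsilon^2\bigl(2T/N+56n_0\bigr)\le0.03.$$
By (D.1), $\overline{\mathbb P_\omega(E_\omega)}\le1/2$. Outside $E_\omega$, the gaps sum to at least $\min\{n_0\kappa,\varepsilon T/4\}=\varepsilon T/4$. Some instance therefore has
$$\mathrm{Reg}_T\ge\frac{\varepsilon T}8=\frac{T}{12800\,Ds^4M^R}\ge c_R\,\frac{T^{(2R-2)/(3R-2)}}{\ln T}.$$
This proves the theorem. ∎

**Remark (product menus are needed).** Take $D\ge3$ and $N=32^D$, so that $d=O(D^6)$. Allow only diagonal arms, and use the losses $L_\omega=1/8+h_\omega/2$ and $L_0=5/8$. On these arms $L_\omega$ has nonnegative rank two, every wrong arm has gap at least $1/4$, and $V\le1/(2N)$. Apply (D.1) to the events that $(\omega,\dots,\omega)$ is played more than $T/2$ times. This gives regret at least $T/16$ for all $T\le32^D/100$.
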